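# Interior-Point Iterates Can Converge to a Vertex of the Solution Set However Slowly the Centering Parameter Tends to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Tapia proved that a convergent sequence of primal-dual interior-point iterates has the center of the solution set as its limit. They assumed that the centering parameters and step-lengths are bounded away from zero and that the iterates stay in a neighborhood of the central path. We show that the neighborhood is unnecessary: for step-lengths bounded away from zero, it suffices that the centering parameters do not tend to zero. Our main result is that this condition cannot be weakened. On one fixed linear program, for every positive sequence of centering parameters tending to zero, suitably chosen step-lengths tending to one make the iterates converge to a vertex of a three-dimensional solution set. Hence divergence of the sum of the centering parameters, the usual criterion inside a neighborhood, is not sufficient in general. We also prove that when this sum diverges and the step-lengths are bounded away from zero, the center is the only possible strictly complementary limit.

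**Keywords:** Linear programming, Primal-dual interior-point algorithms, Analytic center, Strict complementarity, Counterexample.

**Abbreviated Title:** Convergence to a Vertex

## 1 Introduction

The problem under study is

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has full row rank. A pair $(x,y)\ge0$ is feasible if $Ax=b$ and $y-c\in\operatorname{range}(A^T)$. A positive feasible pair is assumed to exist. The feasible pairs with $x^Ty=0$ then form a nonempty bounded solution set $\mathcal S=\mathcal S_x\times\mathcal S_y$. Products and quotients of vectors are taken componentwise, $e$ is the vector of ones, and $e_i$ is a unit vector.

Let $I$ be the set of indices $i$ for which $x_i$ is positive somewhere on $\mathcal S_x$. Its complement $I^c$ plays the same role for $\mathcal S_y$. For $w>0$ with $e^Tw=n$, the $w$-center $(x^w,y^w)$ is the maximizer over $\mathcal S$ of

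$$\prod_{i\in I}x_i^{w_i}\prod_{i\in I^c}y_i^{w_i}.$$

For $w=e$ it is simply called the center. We work with the following method from [11].

**Algorithm 1.** *Start from a positive feasible pair $(x^0,y^0)$. For $k=0,1,2,\dots$:*

1. *Put $\phi^k=(x^k)^Ty^k/n$ and select $\sigma^k\in[0,1)$.*
2. *Find $\Delta x^k\in\operatorname{null}(A)$ and $\Delta y^k\in\operatorname{range}(A^T)$ with*
$$y^k\Delta x^k+x^k\Delta y^k=\sigma^k\phi^kw-x^ky^k .$$
3. *Select $\alpha^k\in(0,1]$ so that $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$ is positive.*

Step 3 permits exactly the step-lengths of [11], where they are expressed as fractions of the distance to the boundary.

Zhang and Tapia [11] showed that if the iterates converge, their limit is the $w$-center, provided that

- **A1** $\inf\sigma^k>0$ and $\inf\alpha^k>0$;
- **A2** $\min_i x_i^ky_i^k\ge\gamma\phi^k$ for some $\gamma>0$.

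Under A2, every limit point in $\mathcal S$ is strictly complementary (Güler and Ye [5]). Tapia, Zhang and Ye [9] obtained convergence to the relative interior of $\mathcal S$ when, among other hypotheses, $\sigma^k\to0$ R-linearly. Gonzaga and Tapia [4] proved that the Mizuno–Todd–Ye iterates converge to the center.

The closest later work is that of Bonnans and Gonzaga [2]. For iterates in a neighborhood of the central path, and under restrictions on the parameters, they prove convergence of the sequence. They identify the limit as the center when enough centering is done, in the sense that $\sum\alpha^k\sigma^k=\infty$. For affine scaling methods, failure of long steps was exhibited by Mascarenhas [6] and chaotic behavior by Bruin, Fokkink, Gu and Roos [3].

These results suggest that the limit is decided by the total amount of centering, and that A2 is only a technical device. Section 2 supports the second view: under A1, Assumption A2 can be deleted. Section 3 refutes the first. For any prescribed positive sequence $\sigma^k\to0$, say $\sigma^k=1/\ln\ln(k+16)$, the iterates can converge to a vertex of $\mathcal S$. They do so with $\alpha^k\to1$ and with A2 violated only by the factor $\sigma^k$. Thus A1 and A2 cannot both be relaxed, even arbitrarily slowly. To our knowledge, no convergent sequence with $\sum\alpha^k\sigma^k=\infty$ and a limit in $\mathcal S$ other than the center was known before.

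## 2 Convergence to the Center

We use the notation

$$s^k=\frac{y^k}{\phi^k},\quad p^k=x^ks^k,\quad a^k=\alpha^k\sigma^k,\quad \rho^k=1-\alpha^k+a^k,\quad \theta^k=\frac{a^k}{\rho^k}.$$

Then $e^Tp^k=n$ and $\phi^{k+1}=\rho^k\phi^k$. We often omit $k$ and mark the next iterate by $+$. Step 2 becomes

$$s(x^+-x)+x\big(\rho s^+-(1-\alpha)s\big)=aw. \tag{2.1}$$

Orthogonality gives, for every feasible $(x,y)$ and every $(x^*,y^*)\in\mathcal S$,

$$x^Ty=x^Ty^*+y^Tx^*. \tag{2.2}$$

Applying this to the $w$-center shows that $s_I^k$ is bounded and $x^k_{I^c}=O(\phi^k)$.

Let $L_0=\operatorname{null}(A_I)$. Since $y^w_I=0$, we have $s^k_I\perp L_0$ for every $k$. A point $x^*\in\mathcal S_x$ equals $x^w$ if and only if

$$x^*_I>0\quad\text{and}\quad w_I/x^*_I\perp L_0. \tag{2.3}$$

The algorithm is symmetric in $x$ and $y$, so statements about $y$ follow from those about $x$.

**Lemma 2.1** *Suppose $L_0\ne\{0\}$. Let the columns of $Z$ be a basis of $L_0$, and put $D=\operatorname{diag}(s_I/x_I)$ and $M=Z(Z^TDZ)^{-1}Z^T$. Then*

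$$x_I^+-x_I=aM(w_I/x_I)+O(\phi). \tag{2.4}$$

*Moreover, $M$ is a nonnegative combination of matrices $vv^T$, where $v$ ranges over a finite set that does not depend on $k$.*

**Proof:** Let $\xi=x_I^+-x_I$. Dividing (2.1) by $x$ gives $D\xi-aw_I/x_I\perp L_0$, so $MD\xi=aM(w_I/x_I)$. Since $A_I\xi=O(\phi)$, the vector $\xi$ lies within $O(\phi)$ of $L_0$. The matrix $MD$ is the identity on $L_0$. Its norm is bounded uniformly over all positive diagonal $D$ by the theorem of Stewart [8] and Todd [10]. Hence $\xi-MD\xi=O(\phi)$.

For the second assertion we use the Cauchy–Binet formula, as in [1]. For every vector $u$,

$$u^T\operatorname{adj}(Z^TDZ)u=\det(Z^TDZ+uu^T)-\det(Z^TDZ)=\sum_K\Big(\prod_{i\in K}D_{ii}\Big)\det\begin{pmatrix}Z_K\\u^T\end{pmatrix}^2 ,$$

where $K$ ranges over the sets of $\dim L_0-1$ rows of $Z$. Each determinant in the sum is a fixed linear form in $u$. □

**Theorem 2.1** *Let the iterates of Algorithm 1 converge to $(x^*,y^*)\in\mathcal S$. Then $(x^*,y^*)=(x^w,y^w)$ under either of the conditions*

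- **C1** $\inf\sigma^k>0$;
- **C2** $\limsup\alpha^k\sigma^k>0$.

*If $\inf\alpha^k>0$ and $\sum\sigma^k=\infty$, the same conclusion holds under any one of the conditions*

- **C3** *$(x^*,y^*)$ is strictly complementary;*
- **C4** *$\min_ix_i^ky_i^k\ge2n\,\sigma^k\phi^k$ for all large $k$;*
- **C5** $1-\alpha^k=O(\sigma^k)$.

**Proof:** Assume C1. Fix $i$ with $x_i^*>0$, so that $\delta=x_i^+/x_i-1\to0$. From (2.1),

$$\rho p_i^+=(1-\alpha)p_i+aw_i+\delta(aw_i-\alpha p_i)-\delta^2p_i .$$

Since $\alpha=O(a)$, this yields $p_i^+\le(1-\theta)p_i+\theta(w_i+o(1))$. Because $\phi^k\to0$ and $\rho^k\ge\max(\sigma^k,1-\alpha^k)$, we have $\sum\alpha^k=\infty$. Hence $\sum\theta^k=\infty$, and $\limsup p_i^k\le w_i$. The same holds when $y_i^*>0$.

By (2.2), the sum of $p_i^k$ over the indices with $x_i^*+y_i^*>0$ tends to $n=e^Tw$. Therefore all indices are of this kind, and $p^k\to w$. Thus $s_I^k\to w_I/x_I^*$, and (2.3) holds.

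Assume C2. The vectors $v=(\rho s^+-(1-\alpha)s)_I$ are bounded and orthogonal to $L_0$. Take a subsequence along which $a\to a^*>0$ and $v\to v^*$. Then (2.1) gives $x_I^*v^*=a^*w_I$, which implies (2.3).

In the remaining cases we may suppose that C2 fails. Then $\sigma^k\to0$, and $\phi^k\to0$ at least linearly. We may also suppose $L_0\neq\{0\}$, since otherwise $\mathcal S_x$ is a single point.

Assume C3, and suppose that $q=w_I/x_I^*$ is not orthogonal to $L_0$. For large $k$, each of the finitely many vectors $v$ in Lemma 2.1 satisfies

$$(q^Tv)\,v^T(w_I/x_I)\ge\tfrac12(q^Tv)^2 .$$

Hence $q^TM(w_I/x_I)\ge\frac12q^TMq$. The last quantity is bounded away from zero because $D$ is bounded. By (2.4), $q^Tx_I^k\to\infty$, a contradiction.

Assume C4, and put $\delta=aM(w_I/x_I)/x_I$. The identity $MDM=M$ gives $\sum_Ip_i\delta_i^2=a\,w_I^T\delta$. Thus

$$2n\|\delta\|^2\le w_I^T\delta\le n\|\delta\|.$$

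It follows that $\|\delta\|\le\frac12$ and

$$\sum_Iw_i\ln(1+\delta_i)\ge w_I^T\delta-n\|\delta\|^2\ge0 .$$

The function $\psi(x)=\prod_Ix_i^{w_i}$ is Hölder continuous, with some exponent $\beta>0$, on bounded subsets of the nonnegative orthant. So (2.4) gives $\psi(x^k)\le\psi(x^{k+1})+O((\phi^k)^\beta)$.

If $\psi(x^*)=0$, summation shows that $\psi(x^k)\to0$ R-linearly. For $i\in I$, however, $x_i^k=p_i^k/s_i^k$ is at least a constant times $\sigma^k$. Then $\sigma^k\to0$ R-linearly, contrary to $\sum\sigma^k=\infty$. Hence $x_I^*>0$, and by symmetry C3 holds.

Assume C5, so that $\inf\theta^k>0$. For $i\in I$, (2.1) gives

$$s_i(x_i^+-x_i)\ge\rho(\theta w_i-x_is_i^+).$$

Since $s_i^+$ is bounded, $x_i$ increases whenever it is below a fixed positive number. So $x_i^*>0$, and again C3 holds. □

## 3 Main Result

For $z\in\mathbf R^3$ and $i=1,2,3$, define

$$\ell_0(z)=z_1+z_2+z_3,\qquad \ell_i(z)=\ell_0(z)-z_i,\qquad \ell_{3+i}(z)=2\ell_0(z)-3z_i .$$

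Given a positive integer $W$, consider

$$\text{minimize } u\quad\text{subject to}\quad u\ge0,\quad z\le e,\quad \ell_j(z)\ge0\ \ (0\le j\le6), \tag{3.1}$$

with the inequality $\ell_0(z)\ge0$ listed $W$ times. In terms of its $n=W+10$ slack variables, this is a problem of the form (1.1). We take $w=e$.

Put

$$x(z)=(\ell_0(z),\dots,\ell_6(z),1-z_1,1-z_2,1-z_3),\qquad \omega=(W,1,\dots,1),\qquad \nu=W+9,$$

with components numbered $0,\dots,9$. In this section $x$ and $s$ denote vectors with these ten components.

The primal solution set is $\{u=0,\ z\in P\}$, where $P=\{z:x(z)\ge0\}$. The dual solution is unique: the multiplier of $u\ge0$ is one and all others vanish. The center maximizes

$$f(z)=\sum_j\omega_j\ln x_j(z),$$

and equals $\zeta e$ with $\zeta=(W+6)/(W+9)$. We shall make the iterates converge to the vertex $z=0$.

Let $d^i=\partial x/\partial z_i$ and $L=\operatorname{span}(d^1,d^2,d^3)$. Then $v\in L^\perp$ means that $v_{6+i}=\sum_{j=0}^6v_j\ell_j(e_i)$ for each $i$. Define

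$$Q=\{s\in L^\perp:s\ge0,\ s_7+s_8+s_9=\nu\},\qquad T=\{v\in L^\perp:v_7+v_8+v_9=0\}.$$

The set $Q$ is a six-dimensional polytope whose relative interior $ri(Q)$ consists of its positive points. The space $T$ does not depend on $W$, and $v_1,\dots,v_6$ are coordinates on it. Note that $x(z)^Ts=\nu$ for all $s\in Q$, and that $s^\circ=\omega/x(\zeta e)$ lies in $ri(Q)$.

A *state* is a pair $(z,s)\in\operatorname{int}P\times ri(Q)$. Together with $\phi>0$, it describes a positive feasible pair as follows. We set $u=\phi$ and give $u\ge0$ the multiplier one. Each copy of the constraint $\ell_0\ge0$ gets the multiplier $\phi s_0/W$, and constraint $j\ge1$ gets $\phi s_j$. The duality gap is then $n\phi$.

At a state, let $h=\sum\eta_id^i\in L$ and $g\in L^\perp$ be the unique solution of

$$sh+xg=\omega-xs. \tag{3.2}$$

Summing the components shows that $g\in T$. Substitution shows that the direction of Algorithm 1 is $\Delta z=\sigma\eta$ and $\Delta u=(\sigma-1)\phi$, with the aggregated multipliers $\phi s$ changing by $\phi(\sigma g-(1-\sigma)s)$. So the representation is preserved, and

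$$z^+=z+a\,\eta(z,s),\qquad s^+=s+\theta\,g(z,s). \tag{3.3}$$

For given $\sigma\in(0,1)$ we may use $\theta\in(0,1]$ as the free parameter, with

$$\alpha=\frac{\theta}{\theta+\sigma(1-\theta)},\qquad a=\alpha\sigma,\qquad 1-\alpha\le\sigma/\theta. \tag{3.4}$$

The step is admissible exactly when (3.3) produces a state.

At $\sigma=0$, formula (3.3) leaves $z$ fixed and moves $s$ by the map $\Phi_\theta(s)=s+\theta g(z,s)$. Our plan is to use these maps to bring $s$ within $O(\sigma)$ of a vertex of $Q$. There $\eta$ is of order $1/\sigma$, so one step changes one coordinate of $z$ by a prescribed amount.

The relevant vertices are $t^1,t^2,t^3$. The vector $t^i$ has the entry $\nu/2$ in position $i$ and in the two positions $6+l$ with $l\ne i$, and zeros elsewhere. The support $F_i$ of $d^i$ is exactly the set on which $t^i$ vanishes.

Dividing (3.2) by $s$ and pairing with $v\in T$ gives

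$$\sum_j(x_jg_j-\omega_j)v_j/s_j=0\qquad(v\in T). \tag{3.5}$$

Also, $g(z,s)=0$ holds exactly when $\omega/s=x(z')$ for some $z'$. In that case $\nabla f(z')=0$, because $s\in L^\perp$. Thus $s^\circ$ is the only zero of $g(z,\cdot)$.

**Lemma 3.1** *For every sufficiently large $W$, there are a neighborhood $V$ of $0$ and a nonzero polynomial $\pi$ such that the following hold whenever $z\in V\cap\operatorname{int}P$ and $\pi(z)\ne0$.*

*(a) The operator $-D_sg(z,s^\circ)$ on $T$ has six distinct real eigenvalues, all greater than one.*

*(b) For each $i$, there is a sequence $t_0=t^i,t_1,t_2,\dots$ converging to $s^\circ$ such that, for all $m\ge1$, $t_m\in ri(Q)$, $\Phi_1(t_m)=t_{m-1}$, and $D\Phi_1(t_m)$ is nonsingular.*

**Proof:** (a) Let $H_z$ be the matrix of the quadratic form $\sum_jx_j(z)v_j^2/s_j^\circ$ on $T$, in the coordinates $v_1,\dots,v_6$. Put $K(z)=H_{\zeta e}^{-1}H_z$. Differentiating (3.5) at $s^\circ$ gives $-D_sg(z,s^\circ)=K(z)^{-1}$ for $z\in\operatorname{int}P$.

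We have $1/s_j^\circ=\zeta\ell_j(e)$ for $1\le j\le6$, and $1/s_j^\circ=O(1/W)$ for the other four indices. Hence, for each fixed $z\in\mathbf R^3$,

$$K(z)\to\operatorname{diag}\big(\ell_j(z)/\ell_j(e)\big)_{j=1}^6\qquad\text{as }W\to\infty .$$

The limit is zero at $z=0$. At $z=(1,2,4)$ its entries are the distinct numbers $3,\frac52,\frac32,\frac{11}3,\frac83,\frac23$.

So for large $W$, the discriminant $\pi(z)$ of the characteristic polynomial of $K(z)$ is a nonzero polynomial, and $K(z)$ has spectral radius less than one near $z=0$. For $z\in\operatorname{int}P$ both forms are positive definite, so the eigenvalues of $K(z)$ are real and positive. This proves (a).

(b) We construct a contracting inverse of $\Phi_1$ on the compact convex set

$$\mathcal D=\{t\in Q:t_7,t_8,t_9\le\nu/2\},$$

which contains each $t^i$. For $\beta\in\mathbf R^{10}$ with $e^T\beta=0$, consider the following equations for $\chi\in\mathbf R^3$:

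$$\ell_0(\chi)=1,\qquad \chi_i\sum_{j=0}^6\frac{\beta_j\ell_j(e_i)}{\ell_j(\chi)}=-\beta_{6+i}\quad(i=1,2,3). \tag{3.6}$$

The sum of the last three equations is an identity, so one of them is redundant.

Let $\mathcal B$ be the compact set of vectors $(1,0,\dots,0,-\bar\chi)$ with $\ell_0(\bar\chi)=1$ and $\bar\chi\le e/2$. Such $\bar\chi$ satisfy $\ell_j(\bar\chi)\ge\frac12$ for all $j$. On $\mathcal B$, (3.6) reduces to $\chi=\bar\chi$. The implicit function theorem therefore gives a smooth solution $\chi(\beta)$ on a neighborhood of $\mathcal B$. Neither the neighborhood nor the solution depends on $W$.

For $t$ in the affine hull of $Q$, put $\beta=(\omega-x(z)t)/W$, so that $e^T\beta=0$. When $z=0$ and $t\in\mathcal D$, this vector is within $O(1/W)$ of $\mathcal B$. With $\chi=\chi(\beta)$, define $\tilde s\in L^\perp$ by $\tilde s_j=W\beta_j/\ell_j(\chi)$ for $0\le j\le6$, and let

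$$\kappa=(\tilde s_7+\tilde s_8+\tilde s_9)/\nu,\qquad \Psi_z(t)=\tilde s/\kappa .$$

By (3.6), $s=\Psi_z(t)$ and $h=\kappa\sum\chi_id^i$ satisfy $sh=\omega-x(z)t$. Comparison with (3.2) shows that $\Phi_1(\Psi_z(t))=t$ whenever $z\in\operatorname{int}P$ and $\Psi_z(t)>0$.

At $z=0$ we have

$$\tilde s_0=W,\qquad \tilde s_j=1/\ell_j(\chi)\ \ (1\le j\le6),\qquad \tilde s_{6+i}=W+O(1),$$

and $\kappa=\big(3W+\sum_{j=1}^6\ell_j(e)/\ell_j(\chi)\big)/\nu$. Thus $\Psi_0(t)$ is positive, and its last three entries are $\nu/3+O(1)$. Its coordinates $1/(\kappa\ell_j(\chi))$, $1\le j\le 6$, have $\chi$-derivatives bounded independently of $W$, while $\partial\beta/\partial t=O(1/W)$.

For large $W$, therefore, $\Psi_0$ maps $\mathcal D$ into $ri(\mathcal D)$ and $\|D\Psi_0\|<\frac12$ on $\mathcal D$. Fix such a $W$. By compactness, both properties persist for $\Psi_z$ when $z$ is near $0$.

The fixed point of the contraction $\Psi_z$ is a zero of $g$, so it is $s^\circ$. Take $t_m=\Psi_z(t_{m-1})$. Nonsingularity follows by differentiating $\Phi_1\circ\Psi_z=\mathrm{id}$. □

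From now on, fix $W\ge12$ for which Lemma 3.1 holds. Call $z$ *regular* if $z\in V\cap\operatorname{int}P$ and $\pi(z)\neq0$.

For regular $z$, we say that $s\in ri(Q)$ can be *steered* to $t\in Q$ if there are $\theta_1,\dots,\theta_N\in(0,1]$ such that

- $\Phi_{\theta_N}\circ\dots\circ\Phi_{\theta_1}(s)=t$, with all intermediate points in $ri(Q)$;
- the derivative of the endpoint with respect to those $\theta_m$ that are less than one has rank six.

A state $(z,s)$ is *ready* if $z$ is regular and $s$ can be steered to each of $t^1,t^2,t^3$.

**Lemma 3.2** *For every regular $z$, the points $s$ for which $(z,s)$ is ready are dense in $ri(Q)$.*

**Proof:** Suppose $s$ can be steered to $s^\circ$. By the rank condition it can be steered to every point near $s^\circ$. This includes $t_m$ of Lemma 3.1(b) for large $m$. Appending $m$ steps with $\theta=1$ steers it to $t^i$. So it suffices to show that a dense set of points can be steered to $s^\circ$.

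Choose coordinates $v$ centered at $s^\circ$ in which $g_i=-\lambda_iv_i+O(\|v\|^2)$, with distinct $\lambda_i>1$. For $\theta\in(0,1)^6$, let

$$R_\theta=\Phi_{\theta_6}\circ\dots\circ\Phi_{\theta_1},\qquad q_\theta(\lambda)=\prod_{m=1}^6(1-\theta_m\lambda).$$

Then $R_\theta(0)=0$ and $DR_\theta(0)=\operatorname{diag}(q_\theta(\lambda_i))$. As in Richardson's iteration, take $\theta^*=(1/\lambda_1,\dots,1/\lambda_6)$. At $\theta^*$, the map $\theta\mapsto(q_\theta(\lambda_i))_i$ vanishes and has a nonsingular diagonal Jacobian.

The map $(\theta,\varepsilon,v)\mapsto R_\theta(\varepsilon v)/\varepsilon$ extends smoothly to $\varepsilon=0$. The implicit function theorem gives the following fact.

(∗) If $\bar v$ has no zero coordinate, then $\varepsilon v$ can be steered to $s^\circ$ for all $v$ near $\bar v$ and all small $\varepsilon>0$.

Next choose $\theta$ near $\theta^*$ so that all $q_\theta(\lambda_i)$ equal the same small $\kappa\in(0,1)$, and write $R=R_\theta$. We use Koenigs' linearization argument. On a small ball, $\|R(v)\|\le\kappa'\|v\|$ for some $\kappa'<1$. The derivative of $\kappa^{-m}R^m$ is a product of $m$ factors, of which the $l$-th differs from the identity by $O(\kappa'^{\,l}\|v\|)$. Hence $\kappa^{-m}R^m$ converges in $C^1$ to a map $E$ whose derivative at $0$ is the identity.

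On a smaller ball $U_0$, the map $E$ is a diffeomorphism onto its image. So the points $v$ for which $E(v)$ has no zero coordinate are dense in $U_0$. For such $v$ we have $R^m(v)=\kappa^m(E(v)+o(1))$. By (∗), $R^m(v)$ can be steered to $s^\circ$ for large $m$, and hence so can $v$.

Finally, let $s\in ri(Q)$ be arbitrary. Along the flow $\dot s=g(z,s)$, (3.5) shows that $\sum\omega_j\ln s_j$ has derivative $\sum x_jg_j^2/s_j$. This is positive except at $s^\circ$, and the superlevel sets of $\sum\omega_j\ln s_j$ are compact in $ri(Q)$. So the flow enters $U_0$.

For small $\theta$, an iterate of the Euler map $\Phi_\theta$ then takes $s$ into $U_0$ and is a local diffeomorphism at $s$. Hence points that can be steered to $s^\circ$ exist arbitrarily close to $s$. □

We now let $z$ move. A *move* is a pair of regular points $z$ and $z'=z+\xi e_i$ with $\xi\,\partial_if(z)>0$. Let $\bar z=z+\bar\xi e_i$ maximize $f$ on the line through them. Then $\bar\xi/\xi>0$, and we define

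$$\gamma(z,z')=\frac{\bar\xi}{2\xi}\,\min_{j\in F_i}\frac{x_j(z)}{x_j(\bar z)} .$$

A move has to start uphill, but it may overshoot $\bar z$ and end far downhill.

**Lemma 3.3** *For each move $(z,z')$ there is a ready state $(z',s')$ with the following property. For every ready state $(z,s)$, there are a neighborhood $U$ of it, an integer $N$, a number $\bar\sigma>0$, and continuous functions*

$$\theta_1,\dots,\theta_N:U\times[0,\bar\sigma]^N\to(0,1]$$

*such that (a)–(c) hold.*

*(a) From each $(\tilde z,\tilde s)\in U$, the $N$ steps (3.3) with any centering parameters $(\sigma_1,\dots,\sigma_N)\in(0,\bar\sigma]^N$ and these values of $\theta_m$ are admissible. The points produced extend continuously to $U\times[0,\bar\sigma]^N$.*

*(b) When all $\sigma_m$ vanish, the first $N-1$ steps leave $\tilde z$ unchanged, and the last one replaces $\tilde z_i$ by $z_i'$. If also $\tilde z=z$, the final state is $(z',s')$.*

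*(c) The state from which step $m$ is taken satisfies $x_js_j/\omega_j\ge\gamma(z,z')\sigma_m$ for all $j$.*

**Proof:** Write $t=t^i$, $d=d^i$ and $F=F_i$. A vector of $L^\perp$ that vanishes on $F$ is a multiple of $t$. Restriction to $F$ is therefore an isomorphism from $T$ onto the six-dimensional space $\{v\in\mathbf R^F:d_F^Tv=0\}$. We use it to specify vectors of $T$.

We first examine a step from $s=t+\varepsilon r$, where $r\in T$, $r_F>0$, and $\varepsilon>0$ is small. By (3.2),

$$G(s)\eta=\nabla f(z),\qquad\text{where}\quad G(s)_{lm}=\sum_js_jd^l_jd^m_j/x_j .$$

The matrix $G(t)$ annihilates $e_i$ and is positive definite on $e_i^\perp$. Also $G(r)_{ii}>0$. Substituting $\eta=(\Xi/\varepsilon)e_i+\eta'$ with $\eta'\perp e_i$ gives

$$G(t)\eta'+\Xi\,G(r)e_i+\varepsilon G(r)\eta'=\nabla f(z).$$

This linear system in $(\Xi,\eta')$ is nonsingular at $\varepsilon=0$. Since $td=0$, we have $sh=\Xi\,rd+s\sum_l\eta'_ld^l$. Hence $\varepsilon\eta$ and $g$ extend smoothly in $(z,r,\varepsilon)$ to $\varepsilon=0$, where

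$$\varepsilon\eta=\Xi(z,r)e_i,\qquad \Xi(z,r)=\frac{\partial_if(z)}{\sum_Fr_jd_j^2/x_j},\qquad g_j=\frac{\omega_j-\Xi(z,r)\,r_jd_j}{x_j}\quad(j\in F). \tag{3.7}$$

Next we choose $s'$. Let $x=x(z)$ and $\bar x=x(\bar z)$, and consider

$$\mathcal G=\Big\{g\in T:\sum_Fx_jg_j=\sum_F\omega_j\Big\}.$$

This is a hyperplane of $T$ that misses the origin. Because $\partial_if(\bar z)=0$, it contains the vector $\bar g$ with $\bar g_F=\omega_F/\bar x_F$. For $g\in\mathcal G$ define

$$r_j=\frac{\omega_j-x_jg_j}{\xi d_j}\qquad(j\in F).$$

Then $d_F^Tr_F=0$, so this defines $r\in T$. For $g=\bar g$ we get $r_F=(\bar\xi/\xi)\,\omega_F/\bar x_F>0$. Thus, for all $g$ near $\bar g$,

$$x_jr_j/\omega_j>\gamma(z,z')\qquad(j\in F). \tag{3.8}$$

The relation $d^Tg=0$ says that $\Xi(z,r)=\xi$. So the vector given by (3.7) is the chosen $g$.

As $g$ ranges over a small neighborhood of $\bar g$ in $\mathcal G$ and $\theta$ over a small interval $(0,\theta_0)$, the points $t+\theta g$ fill an open subset of $ri(Q)$. By Lemma 3.2 we can fix $g$ and $\theta$ so that $(z',s')$ is ready, where $s'=t+\theta g$.

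Now let $(z,s)$ be ready. Take $N-1$ steps that steer $s$ to $t$, and put $\theta_N=\theta$. For $\tilde z$ near $z$, let

$$r(\tilde z)=\frac{\Xi(\tilde z,r)}{z_i'-\tilde z_i}\,r .$$

Then $r(z)=r$ and $\Xi(\tilde z,r(\tilde z))=z_i'-\tilde z_i$.

Let $a_N$ be the value of $a$ in (3.4) for $(\sigma_N,\theta)$. We require that the first $N-1$ steps (3.3) from $(\tilde z,\tilde s)$ end with $s$-component

$$t+a_N\,r(\tilde z). \tag{3.9}$$

This is a smooth system of six equations. It is satisfied at $(\tilde z,\tilde s)=(z,s)$ when all $\sigma_m$ vanish. By the rank condition, the implicit function theorem solves it for six of the parameters $\theta_m<1$, the others being held fixed.

For small $\sigma_N>0$, the point (3.9) is positive. The last step is the one examined above with $\varepsilon=a_N$, so (3.7) gives (a) and (b).

It remains to check (c). At the point (3.9) and for $j\in F$, it follows from (3.8) and $a_N/\sigma_N\to1$, after shrinking $U$ and $\bar\sigma$. All the other products are bounded away from zero, so they satisfy (c) when $\bar\sigma$ is small. □

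We can now prove the main theorem.

**Theorem 3.1** *For every sufficiently large $W$, Problem (3.1) has a positive feasible starting pair and a constant $\gamma>0$ with the following property. Let $\sigma^k\in(0,1)$ be any sequence tending to zero, and let $\Omega^k$ be any sequence tending to infinity. Then there are step-lengths for Algorithm 1, with $w=e$, such that*

1. *the iterates converge to the solution with $u=0$ and $z=0$, which is a vertex of $\mathcal S$ and is not strictly complementary;*
2. *$\alpha^k\to1$, and $1-\alpha^k\le\Omega^k\sigma^k$ for all large $k$;*
3. *every complementarity product is at least $\gamma\sigma^k\phi^k$ for all large $k$.*

*In particular, $\inf\alpha^k>0$ and the duality gap converges to zero Q-superlinearly.*

**Proof:** We first lay out a route made of moves. Let $\varepsilon_m=2^{-m}$ and $b^m=\varepsilon_me$ for $m\ge m_0$, where $m_0$ is large enough that all points below lie in $V$.

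For $m'\in\{m,m+1\}$, the *passage* from $b^m$ to $b^{m'}$ consists of six changes of one coordinate. For $i=1,2,3$ in turn, raise $z_i$ until $\ell_{3+i}(z)=\varepsilon_m/W^2$, and then lower it to $b_i^{m'}$. We call the passage a *loop* if $m'=m$ and a *descent* otherwise.

Before $z_i$ is raised, all coordinates lie in $\{\varepsilon_m,\varepsilon_m/2\}$. Then $\ell_0\le3\varepsilon_m$ and every $\ell_j\ge\varepsilon_m$. The only negative terms of $\partial_if$ are $-1/\ell_{3+i}$ and $-1/(1-z_i)$, so

$$\partial_if\ge\frac{W}{3\varepsilon_m}-\frac2{\varepsilon_m}\ge\frac2{\varepsilon_m}.$$

After it is raised, $\varepsilon_m<z_i\le4\varepsilon_m$ and $\ell_j\ge\varepsilon_m$ for $j\ne3+i$. Hence

$$\partial_if\le\frac{W+6-W^2}{\varepsilon_m}\le-\frac2{\varepsilon_m}.$$

Every change therefore starts uphill.

Perturb the coordinates of the points $b^m$ and the turning values of the $z_i$, so slightly that these estimates persist up to a factor of two. The three coordinates of each point on the route are three different parameters. Since $\pi\not\equiv0$, almost every perturbation makes all these countably many points regular. Each passage now consists of six moves.

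The numbers $\gamma(z,z')$ of these moves have a positive lower bound. To see this, let $c$ and $C$ denote positive constants depending only on $W$. At the start of a move we have $c\varepsilon_m\le\ell_j\le C\varepsilon_m$ for all $j$, and $|\partial_if|\ge1/\varepsilon_m$. Within distance $c\varepsilon_m$ of that point, $|\partial_i^2f|\le C/\varepsilon_m^2$. Hence $|\bar\xi|\ge c\varepsilon_m$. The chord of $P$ through that point in direction $e_i$ has length at most $C\varepsilon_m$. So $|\xi|\le C\varepsilon_m$ and $x_j(\bar z)\le Cx_j(z)$. Thus $\gamma(z,z')\ge\gamma$ for some $\gamma\in(0,1)$ independent of $m$.

For each move, fix the ready state $(z',s')$ of Lemma 3.3. Over $b^m$ there are then at most two designated states: the end of the loop and the end of the preceding descent.

Starting from either of them, apply Lemma 3.3 six times. This realizes each passage out of $b^m$, for all nearby initial states and all small centering parameters. Choose a small compact neighborhood $U_m$ of the designated states on which both passages are realized.

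When the centering parameters vanish, the first five moves reset all three coordinates of $z$ to their planned values. By Lemma 3.3(b), the passage then ends exactly at its designated state, whatever the initial state in $U_m$. This is what prevents errors from accumulating.

By uniform continuity, there are $\bar\sigma_m,\bar\theta_m>0$ such that the following hold from every state of $U_m$, whenever the centering parameters lie in $(0,\bar\sigma_m]$:

- the loop ends in $U_m$ and the descent ends in $U_{m+1}$;
- throughout either passage, $\|z\|\le C\varepsilon_m$, $\theta\ge\bar\theta_m$, and $x_js_j/\omega_j\ge\gamma\sigma$.

Now let $\{\sigma^k\}$ and $\{\Omega^k\}$ be given. Replacing $\Omega^k$ by $\min(\Omega^k,(\sigma^k)^{-1/2})$, we may assume that $\Omega^k\sigma^k\to0$. Choose increasing integers $k_m$ such that

$$\sigma^k\le\bar\sigma_m\quad\text{and}\quad\Omega^k\ge1/\bar\theta_m\qquad\text{for all }k\ge k_m .$$

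Start at the designated state over $b^{m_0}$, with $\phi^0=1$. For $k<k_{m_0}$, take $\theta^k$ so small that the state stays in $U_{m_0}$. This is possible because $a\le\theta$.

Thereafter, suppose a passage is to begin in $U_m$ at iteration $k\ge k_m$. Perform the descent if $k\ge k_{m+1}$, and the loop otherwise. Every level $m$ is left after finitely many iterations, so $z^k\to0$.

For $k\ge k_{m_0}$ we have $\theta^k\ge1/\Omega^k$, and (3.4) gives assertion 2. Consequently $\rho^k\to0$ and $u^k=\phi^k\to0$. Since $Q$ is bounded, the multipliers converge to the dual solution. This proves assertion 1.

The complementarity products are $\phi^k$ and the numbers $\phi^kx_j^ks_j^k/\omega_j$, which proves assertion 3. □

**Corollary 3.1** *Fix a sequence $\sigma^k\in(0,1)$. Consider the runs of Algorithm 1 that use it and converge to a solution, over all problems (1.1), weights and starting pairs.*

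*(a) All such runs with $\inf\alpha^k>0$ converge to the $w$-center if and only if $\sigma^k$ does not tend to zero.*

*(b) All such runs converge to the $w$-center if and only if $\inf\sigma^k>0$.*

**Proof:** Sufficiency follows from C2 and C1. Necessity in (a) is Theorem 3.1.

For necessity in (b), suppose $\inf\sigma^k=0$. Start (3.3) at a state with $z\ne\zeta e$. Choose positive $\theta^k$ with a small sum and with $\theta^k=\sigma^k\le\frac12$ infinitely often. Since $a^k\le\theta^k$, the states converge to a point near the initial one. Whenever $\theta^k=\sigma^k\le\frac12$ we have $\rho^k=1/(2-\sigma^k)\le\frac23$, so the gap tends to zero. □

## 4 Concluding Remarks

For identifying the limit of a sequence that converges to a solution, the lower bound on $\sigma^k$ in [11] is necessary and sufficient by Corollary 3.1(b). The lower bound on $\alpha^k$ and the neighborhood A2 are not needed.

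When $\sigma^k\to0$, $\sum\sigma^k=\infty$ and $\inf\alpha^k>0$, Theorem 3.1 matches each of the last three conditions of Theorem 2.1:

- By C3, a limit other than the center cannot be strictly complementary. Such limits do occur.
- By C4, products of size $2n\sigma^k\phi^k$ force the limit to be the center. Products of size $\gamma\sigma^k\phi^k$ do not, so only the constant can be improved.
- By C5, $1-\alpha^k=O(\sigma^k)$ forces the limit to be the center. This fails if the bound is multiplied by any factor tending to infinity.

We have not computed the least admissible $W$. The step-lengths in the example are chosen with knowledge of later centering parameters, and we make no claim that a standard step-length rule would select them. Our positive results assume that the iterates converge, so they do not address the question in [11] of whether A1 and A2 imply convergence. We do not know whether a limit other than the center is possible when $\sum\sigma^k=\infty$ and the step-lengths are bounded away from both zero and one.
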